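# Accuracy Markets under Far-Sighted Entry: Serving Half the Users Can Take Exponentially Many Providers in the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accuracy market, each user chooses at random among the providers that classify it correctly. Einav and Rosenfeld observe that a few best-responding providers serve almost all users, and that the order of play matters. We determine how much of this efficiency survives when providers enter one at a time, commit to a classifier, and anticipate later entrants. Consider $n$ providers, $K$ labels, and unrestricted classifiers. A pure Nash equilibrium leaves at most a $(K-1)/(n+K-1)$ fraction of users unserved. For subgame-perfect equilibria, we show that the worst case over distributions and equilibria is $n^{-\Theta(1/K)}$, and that it is $n^{-(1+o(1))/K}$ as $n$ and $K$ both grow. Guaranteeing service to half of the users thus takes $K-1$ providers at a Nash equilibrium, but $2^{(1+o(1))K}$ far-sighted entrants. With two labels, the two guarantees coincide. Our construction uses ties, but adding an arbitrarily small group of users, on which the providers' model classes differ, makes its equilibrium unique.

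## 1 Introduction

Firms that sell predictions compete for the users on whom they are right. Einav and Rosenfeld (2025) model this competition as an *accuracy market*, and their findings are encouraging. In their experiments, providers specialize and welfare approaches its maximum with only a handful of firms. For two providers with a common model class, they prove that neither has more than twice the other's share at equilibrium.

They also find that a provider's position in the order of play has a large effect on its share. Their providers are myopic: each responds to the classifiers already deployed. A provider who knows that order matters has reason to plan for those who come next. We ask how far the efficiency of accuracy markets extends to such providers, and we give an asymptotically tight answer. Throughout this introduction there are $K$ labels and every classifier is allowed.

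For users, the question is how quickly entry closes the gaps in service. At a Nash equilibrium, the unserved fraction is $O(K/n)$. Under far-sighted entry it is at most $n^{-1/K}$, and our main result is that the exponent $1/K$ is asymptotically the best possible. In particular, for every sufficiently large *fixed* $K$, the worst-case rate is polynomially slower than at Nash equilibrium. This happens although $K$ providers could serve everyone. With two labels there is no such loss.

For the market, the factor-two bound on shares extends to Nash equilibria with any number of providers, but it fails under far-sighted entry. For large $K$, the last entrant can earn order $n^{1-(1+\varepsilon)/K}$ times as much as the first. It can never earn more than $2Kn^{1-1/K}$ times as much.

For providers, the construction explains why nobody takes the unserved users. Whoever tries is copied by almost all later entrants. Copying is costly, so it must itself be enforced, and each provider moves only once. We build a chain of progressively weaker threats that ends in a tie on one small group of users.

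## 2 Related work

Competition between predictors for market share was introduced by Ben-Porat and Tennenholtz (2017, 2019). Jagadeesan et al. (2023) study its effect on predictive quality at equilibrium, and Wei et al. (2026) study equilibria and entry in markets for generative models. We use the payoffs of Einav and Rosenfeld (2025) and change only the solution concept.

Accuracy games are market sharing games (Goemans et al., 2006). Our Nash baseline is a routine deviation argument of the kind used for such games (Vetta, 2002). Paes Leme et al. (2012) introduced the *sequential price of anarchy*, the worst ratio between optimal and subgame-perfect welfare. Correa et al. (2019) show that it is unbounded in symmetric routing games, where later players can punish earlier ones.

The closest work is by Deng et al. (2023), who study sequential play with the same sharing rule as ours. They show that the ratio is $3/2$ for two players, and give a lower bound approaching $2$ for many players. Setting $K=n$ in our Theorem 2 gives the lower bound $(1-o(1))\,n/\ln n$. Our main concern is the opposite regime, in which entrants far outnumber labels. For fixed $K$ the ratio tends to one, and the question is the rate.

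Our proof borrows three ideas from repeated games. Outcomes are supported by the harshest credible punishment (Abreu, 1988). A multiplicity of equilibria near the end of a game can discipline earlier play (Benoît and Krishna, 1985). Slack in one market can enforce behavior in another (Bernheim and Whinston, 1990).

## 3 Setup

Users $(x,y)$ are drawn from a finitely supported distribution $p$, with labels in $\{0,\dots,K-1\}$ and $K\ge2$. We call $x$ the user's *type*. Provider $i\in[n]$ chooses a classifier $h_i$ from a class $H_i$. Let $\kappa$ be the number of providers that are correct on a user. Market shares and welfare are

$$\mu_i=\mathbb E_p\Big[\frac{\mathbb 1\{h_i(x)=y\}}{\kappa}\Big],\qquad W=\sum_i\mu_i=\mathbb P_p(\kappa\ge1),$$

where $0/0=0$. The market is *unrestricted* if each $H_i$ consists of all classifiers.

**Entry as a game.** Providers move once each, in the order $1,\dots,n$, and observe all earlier choices. A *history* $\pi$ is a sequence of such choices. Its *mover* is the next provider, and the later ones are *followers*. We write $r$ for the number of providers left, including the mover.

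**Equilibrium.** All equilibria are pure. In a Nash equilibrium (PNE), each classifier is optimal when the others are held fixed. In a subgame-perfect equilibrium (SPE), the mover at every history acts optimally given the followers' strategies. An SPE exists by backward induction. Our object of study is

$$U(n,K)=\sup\,(1-W),$$

taken over all unrestricted markets with $n$ providers and $K$ labels, and over all of their SPEs.

## 4 Analysis

We begin with a baseline for myopic providers, then treat two labels, and then the general case. All proofs are in Appendix A.

**Proposition 1.** *Suppose each $H_i$ contains the $K$ constant classifiers. Then every PNE satisfies*
$$1-W\le\frac{K-1}{n+K-1}.$$
*Equality holds in some unrestricted market, at a PNE that is also an SPE outcome. If the classes are equal, every PNE has $\mu_i\le2\mu_j$ for all $i,j$.*

### 4.1 Warmup: two labels

With two labels, the last entrant can reach all unserved users at once by negating any predecessor. This is enough to protect welfare.

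**Proposition 2.** *Let $K=2$ and $n\ge2$, and suppose the providers share a class closed under negation. Then every SPE has $1-W\le1/(n+1)$. Hence $U(n,2)=1/(n+1)$.*

The assumption holds for linear classifiers and for decision trees.

### 4.2 Accuracy markets with $K$ labels

With more labels, a single entrant may reach only about a $1/K$ fraction of the unserved users, and it may have to share them with all of its followers. This gives the following guarantee.

**Theorem 1.** *Suppose each $H_i$ contains the $K$ constant classifiers. Then every SPE satisfies*
$$1-W\le\prod_{r=1}^n\Big(1-\frac1{Kr}\Big)\le n^{-1/K},\qquad \frac{\mu_n}{\mu_1}\le2K\,n^{1-1/K}.$$

The proof allows all followers to copy a deviator, whatever this costs them. Our main result shows that rational followers can do nearly as much harm.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $K\ge C$ and all $n$, some unrestricted market with $K$ labels has an SPE in which*
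$$1-W\ge\exp\Big(-\frac{(1+\varepsilon)\ln n+C}{K}\Big),\qquad \frac{\mu_n}{\mu_1}\ge\frac{n^{1-(1+\varepsilon)/K}}{C}.$$

No relation between $n$ and $K$ is assumed. Together, the two theorems determine the worst case.

**Corollary 1.**

1. *There is an absolute constant $C'$ such that $n^{-C'/K}\le U(n,K)\le n^{-1/K}$ for all $n,K\ge2$.*
2. *$U(n,K)=n^{-(1+o(1))/K}$ as $\min\{n,K\}\to\infty$.*
3. *For fixed $u\in(0,1)$ and $K\to\infty$, the least $n$ with $U(n,K)\le u$ is $(1/u)^{(1+o(1))K}$.*

For Nash equilibria, the number in part 3 is $\lceil(K-1)(1/u-1)\rceil$.

### 4.3 The role of ties

The market in Theorem 2 also has good equilibria, and the bad one depends on how providers break ties. This dependence can be removed if model classes may differ slightly between providers.

**Proposition 3.** *Let $\sigma$ be an SPE of an unrestricted market. One can add new types of arbitrarily small total probability, and extend each provider's classifiers to them in a provider-specific way, so that $\sigma$ becomes the unique SPE. It remains the unique SPE under all sufficiently small changes to the probabilities.*

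## 5 Construction

We now describe the market behind Theorem 2. We use unnormalized weights $p(x,y)$, which changes no incentives.

**Threats.** Let $\theta(\pi,h)$ be the smallest payoff that the mover at $\pi$ receives in any SPE of the subgame following its choice of $h$. Its *threat value* is $\theta(\pi)=\max_h\theta(\pi,h)$.

**Lemma 1.** *(a) A continuation of a history is an SPE outcome if every provider in it earns at least the threat value at its own history. (b) If the types of an unrestricted market are partitioned into submarkets, then $\theta(\pi,h)$ is at most the sum of its values in the submarkets. The same holds for $\theta(\pi)$.*

**Levels.** Fix a type $x$ and a history with $r\ge1$ providers left. The *count* $\kappa_y$ is the number of earlier providers that predict $y$ at $x$. The history has *level* $v>0$ at $x$ if every $p(x,y)$ is an integer multiple of $v$, and the numbers of *empty seats* $e_y=(p(x,y)/v-\kappa_y)_+$ satisfy

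$$\sum_y(e_y-1)_+<r\le\sum_ye_y.\tag{1}$$

To *fill* $x$, each remaining provider takes a label with the most empty seats. Ties are broken by a fixed priority order on the labels that have empty seats.

**Lemma 2.** *Suppose a history has level $v$ at $x$.*

*(a) Filling keeps the level at $v$ and pays each remaining provider at least $v$. The first label in the priority order ends with no empty seat. If $r<\sum_ye_y$, the last label ends with exactly one.*

*(b) The threat value in the submarket $\{x\}$ is at most $v$.*

A type is *flat* if all of its positive weights are equal, say to $w$. At a flat type every history has a level, namely $w/g$. Here the *height* $g$ is the least integer with $\sum_y(g-\kappa_y)_+\ge r$, where the sum is over labels of positive weight.

**Parameters.** Fix an integer $s\ge2$ and put
$$\delta=1/s,\qquad\beta=(1-\delta)^{-6},\qquad q=640s^4.$$
Choose an integer $L$ large in terms of $s$. Let $k=K-1>L$ be large in terms of $s$ and $L$, and assume $n>L$.

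Put $\omega_R=1/(R(R+1))$ for $R<n$ and $\omega_n=1/n$, so that $\sum_{R=r}^n\omega_R=1/r$. Define

$$\varphi_{n+1}=1,\qquad\varphi_R=\varphi_{R+1}\big(1-\beta\lceil R/k\rceil\omega_R\big)\ \ (L<R\le n),\qquad\varphi_L=0.$$

Note that $\beta\lceil R/k\rceil\omega_R\le2\beta/L\le\delta$. The $\varphi_R$ are rational, so we can choose a positive integer $M$ such that every $\varphi_RM$ is a multiple of $q2^n$.

**The market.** Label $0$ has weight zero everywhere. Each type has an *opening time* $R$, and there are two kinds of types.

- There are $M$ *plain* types, each with weight $1/M$ on each of the labels $1,\dots,k$. For $L\le R\le n$, exactly $(\varphi_{R+1}-\varphi_R)M$ of them have opening time $R$.
- There is one *seed* type for each opening time $R\in\{n\}\cup\{2^j-1:L<2^j-1<n\}$. Put $\rho=\min\{k,R\}$, and let $\ell$ be the largest power of two not exceeding $\sqrt\rho$. Choose integers $m_1,\dots,m_\ell$ that differ by at most one and sum to $R+1$. Label $y\in[\ell]$ has weight $v_Rm_y$, and the other labels have weight zero, where
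$$v_R=\frac{\varphi_{R+1}}{\rho^2(R+1)}.$$

Seeds with $R<n$ are flat, because $\ell$ divides $R+1$.

**The path.** At a type with opening time $R$, the first $n-R$ providers predict $0$ and the last $R$ fill. During filling, a plain type has level $1/(M\lceil R/k\rceil)$ and a seed has level $v_R$.

**Deterring entry.** Let $\pi_0$ be the history on this path with $r_0>L$ providers left. Call a plain type *young* if its opening time is at most $sr_0$. This includes all plain types not yet opened. There are $AM$ young types, where $A=\varphi_{\min\{n,sr_0\}+1}$. The *current seed* is the one with the smallest opening time $R\ge r_0$.

**Proposition 4.** *In the submarket consisting of the young types and the current seed,*
$$\theta(\pi_0)\le v_R+\frac{A}{(1-\delta)^3r_0}.$$

The second term is close to what a deviator would earn if every follower copied it. The path is designed to pay slightly more.

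The proof rests on leverage. Split a set of types into $q$ classes, and let a different team of followers copy the deviator on each class. The deviator loses on all $q$ classes, while each follower loses on only one. A weak threat against the followers therefore supports a stronger threat against the deviator. At the end of this chain, followers are paid through the seed. It has more seats than providers, and ties decide which label stays less crowded.

The chain can have order $\log n$ links, which may be far more than the number of labels. For this reason, each link after the first two uses its own set of types. Repeated deviations could also destroy the tie at the seed. We show that after $O(\log\rho)$ links, a move that endangers the tie costs its author at least the intended punishment.

## 6 Discussion

In unrestricted markets with two labels, the Nash guarantee on welfare survives far-sighted entry unchanged. With many labels it can deteriorate to roughly $n^{-1/K}$, and no further. Binary labels alone do not prevent the loss. Treat each pair $(x,y)$ in our market as a feature with label $1$, and replace each classifier by the indicator of its graph. This gives the same game with binary labels and a restricted class.

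Our results concern the worst equilibrium of the worst market. In the same market, filling every type from the start is both an SPE outcome and a PNE. We obtain uniqueness only with provider-specific classes. The constant in Theorem 2 is very large, so we do not identify the first $K$ at which the rate becomes slower than $1/n$. In particular, we leave open whether $U(n,3)=O(1/n)$.

## Impact Statement

This work is theoretical. It assumes complete information and irrevocable choices, and it does not claim that real firms use the threats we construct. It shows that a large number of competitors with public models does not by itself guarantee broad service.

## Appendix A. Proofs

We first prove the two lemmas, which are used throughout.

### Lemma 1 (Threats)

(a) Follow the given continuation. After the first departure from it, play an SPE of the resulting subgame that minimizes the deviator's payoff. No provider gains by departing, and play is subgame-perfect after any departure.

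(b) Classifiers are chosen independently on the submarkets, and payoffs add up. Playing an SPE in each submarket, as a function of that submarket's history alone, is therefore an SPE of the whole market. ∎

### Lemma 2 (Levels)

(a) A move on a label with $e_y\ge2$ lowers all three terms of (1) by one. Once all $e_y\le1$, the left side is zero, and a filling move lowers the other two terms by one. So (1) holds as long as a provider is left. Every filling move takes an empty seat, so each filler earns at least $v$.

By the strict inequality in (1), at least one provider is left when all $e_y\le1$. The last seats are then taken in priority order, which gives the remaining claims.

(b) We use induction on $r$. A mover who takes a label with $e_y\le1$ earns at most $v$, whatever follows. If $e_y\ge2$, then $r\ge2$ and the new history has level $v$. Fill with $y$ first in the priority order. By (a), induction and Lemma 1, this is an SPE outcome, and the mover earns $v$. ∎

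### Proposition 1 (Nash baseline)

Let $\kappa_{-i}$ count the correct providers other than $i$. Averaging over deviations to the $K$ constants gives $K\mu_i\ge\mathbb E[1/(1+\kappa_{-i})]$. The sum $\sum_i1/(1+\kappa_{-i})$ equals $n$ on an unserved user and is at least $1$ on a served one. Hence $KW\ge W+n(1-W)$, which is the bound.

For equality, take one type with label weights $(n,1,\dots,1)$, and let everyone choose the first label. This is a PNE. It is also a filling at level $1$, so it is an SPE outcome by Lemmas 1 and 2.

Finally, with equal classes, provider $j$ earns at least $\mu_i/2$ by copying provider $i$. ∎

### Proposition 2 (Two labels)

Let $c$ count the correct providers among the first $n-1$. The last provider can negate a uniformly random predecessor, so
$$\mu_n\ge\mathbb E\Big[\frac{1-c/(n-1)}{c+1}\Big].$$
Each user contributes at most $1/(c+1)$ to $\mu_n+(1-W)$. Subtracting gives
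$$1-W\le\mathbb E\Big[\frac{c}{(n-1)(c+1)}\Big]\le\frac{\mathbb P(c\ge1)}n\le\frac Wn.$$
Proposition 1 supplies the matching example. ∎

### Theorem 1 (Upper bound)

Let $Z_r$ be $1-W$ plus the total share of the last $r$ providers. Thus $Z_n=1$ and $Z_0=1-W$.

Fix $r$, and let $c$ count the correct providers among the first $n-r$. A user with $c=0$ contributes $1$ to $Z_r$, and any other user contributes at most $r/(c+r)$. So $Z_r\le r\,\mathbb E[1/(c+r)]$.

By choosing a uniformly random constant, provider $n-r+1$ earns at least $\frac1K\mathbb E[1/(c+r)]$, however its followers respond. Therefore
$$Z_r-Z_{r-1}\ge\frac{Z_r}{Kr}.$$
Multiplying the resulting bounds on $Z_{r-1}/Z_r$ proves the first claim. The same inequalities give $\mu_1\ge1/(Kn)$ and $\mu_n\le Z_1\le e^{1/K}n^{-1/K}\le2n^{-1/K}$. ∎

### Proposition 4 (Deterring entry)

We work in the stated submarket. Let $R,\rho,\ell,m_y$ and $v=v_R$ refer to the current seed, and put $\gamma=\lceil sr_0/k\rceil$. Then $\rho\ge L$, $R+1\le2r_0$, and

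$$\gamma/r_0\le(s+1)/L.\tag{2}$$

At $\pi_0$, nobody has used a positive label at the $\varphi_{r_0+1}M$ plain types with opening time at most $r_0$. Call these types *untouched*. By (2), for large $L$,

$$\varphi_{r_0+1}\ge A(1-\beta\gamma/r_0)\ge(1-\delta)A\ge A/2.\tag{3}$$

We may therefore fix disjoint sets $G_2,\dots,G_n$ of untouched types with $|G_d|=2^{-d}AM$. Since $\varphi_{R+1}\ge A/2$ and $R+1\le2r_0\le2\rho\gamma$, we also have

$$v\ge\frac A{4\rho^3\gamma},\qquad\frac v{R+1}\ge\frac A{8\rho^4\gamma^2}.\tag{4}$$

At a plain type, counts and "least crowded" refer only to the labels $1,\dots,k$. Three facts follow from the definition of height. It never increases, it is at least $\lceil r/k\rceil$, and it exceeds the smallest count. In particular, every young type has height at most $\gamma$ from $\pi_0$ on.

**Helpful claim 1.** *Suppose a mover chooses label $a$ at a plain type of height $g$. Consider two responses by its followers.*

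*(i) They fill, giving $a$ first priority if it has an empty seat. Then the mover earns at most its level there, and each follower earns at least the level at its own history.*

*(ii) Here $a\ne0$. Some designated followers copy $a$, and its final count is at least $g$. Every other follower takes a least crowded label among those different from $a$. Then each of these other followers earns at least the level at its own history.*

*Proof.* Part (i) follows from Lemma 2(a), with the two cases for the mover as in the proof of Lemma 2(b).

For (ii), consider a follower whose label $y\ne a$ ends with count $c$. When $y$ was last chosen it had count $c-1$, so all labels other than $a$ end with count at least $c-1$.

Suppose $c>g$. Then all labels end with count at least $g$, and some follower raises a count above $g$. The number of moves from the mover's history on would then exceed $\sum_z(g-\kappa_z)_+$, contrary to the definition of $g$.

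Hence $c\le g$, and every label, including $a$, ends with count at least $c-1$. Let $\kappa'$ be the counts at our follower's history. More than $\sum_z(c-1-\kappa'_z)_+$ moves remain there, so the height is at least $c$. ∎

**Plans.** The only history of *depth* $0$ is $\pi_0$. Let $\pi$ be a history of depth $d$ with $r$ providers left, and put $\Delta=\lceil r/k\rceil$. Suppose its mover, the *target*, chooses $h$. We prescribe a continuation, called a *plan*, in which some followers are *enforcers*.

- **Depth 0.** Split the young types into $s$ equal classes. The enforcers are the first $\lfloor(1-\delta)r\rfloor$ followers. The $t$-th copies $h$ on every class except class $t\bmod s$.
- **Depth 1.** Split the young types into $q$ equal classes. The enforcers are the first $q\lfloor r/(2q)\rfloor$ followers. The $t$-th copies $h$ on class $t\bmod q$.
- **Depth $d\ge2$.** Split $G_d$ into $q$ equal classes. The enforcers are the first $5q\Delta$ followers, in $q$ teams of size $5\Delta$. At each type $x$ in class $i$, just enough members of team $i$ copy $h(x)$ to bring its count to at least $g_x+\Delta$. Here $g_x$ is the height at $\pi$.

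At the types in these classes, the plan uses response (ii). If $h(x)=0$, it drops the copying at $x$ and uses response (i). At all other young types it uses response (i). The seed is filled, with the target's label first if that label has positive weight.

Two rules end the chain.

- **Forfeit.** If $2^d\ge\rho^4$ and the target chooses a label of weight zero at the seed, no plan is prescribed.
- **Final plan.** Otherwise, if $2^d\ge\rho^4\Delta$, the plan is *final* and play at the seed changes. Pick a label $y^*\in[\ell]$ other than the target's. All enforcers choose $y^*$. The later followers fill as before, with $y^*$ last in the priority order.

The histories of depth $d+1$ are those of the enforcers in non-final plans of depth $d$. We regard each as given together with the chain of plans leading to it. In that chain, $\pi_1$ denotes the history of depth 1, and $r_1\ge r_0/s$ is the number of providers left there.

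At each young type with $h(x)\ne0$, the target's label ends with count at least

$$(1-\delta)^3r_0\ \text{ at depth }0,\qquad r_1/(2q)\ \text{ at depth }1.\tag{5}$$

By (2), both quantities exceed $\gamma$, as response (ii) requires. We also record that

$$\lceil r_1/(4k)\rceil\ge\gamma/(4s^2).\tag{6}$$

The next claim shows that all plans are well defined.

**Helpful claim 2.** *The following hold at every history $\pi$ of depth $d$.*

*(a) $r\ge\rho/(8s)$ and $10q\Delta+2d+6\le r/\sqrt\rho$. In particular $d\le n$, and for $d\ge1$ each enforcer has at least $r/2$ providers left.*

*(b) If a plan is prescribed, then after the target's move the seed has level $v$, and each of its $\ell$ labels has more than $5q\Delta$ empty seats.*

*(c) Let $d\ge2$ and $x\in G_d$, and let $b$ be the smallest count at $x$ in $\pi$. Then $g_x\le b+1+4\Delta$, so a team of $5\Delta$ suffices. At each enforcer's history, the height at $x$ is at least $\max\{b+1,\ \gamma/(4s^2)\}$.*

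*Proof.* We use induction on $d$.

(a) At depth at most 2, we have $r\ge r_0/(2s)\ge\rho/(4s)$. Each later step of the chain lowers $r$ by at most $5q\Delta$. A step that starts above $k$ ends at or above $k/2$. A step that starts at or below $k$ has $\Delta=1$ and comes from a non-final plan, so it starts at depth less than $4\log_2\rho$. Hence, for large $L$,
$$r\ge\rho/(4s)-20q\log_2\rho\ge\rho/(8s).$$

For $d\ge3$, the preceding plan is not final, and by induction its target had at most $2r$ providers left. So $2^{d-1}<2\rho^4r\le2(8s)^4r^5$. Since $r\ge L/(8s)$ is large, this gives $d\le6\log_2r$. That bound also holds for $d\le2$.

Finally, $\Delta/r\le1/k+1/r\le9s/\rho$ and $r/\sqrt\rho\ge\sqrt{r/(8s)}$. For large $L$, each of $10q\Delta$ and $2d+6$ is therefore at most $r/(2\sqrt\rho)$.

(b) When the seed opens, the numbers $m_y-\kappa_y$, for $y\in[\ell]$, differ by at most one. Every later move is a filling move, except for those of the $d+1$ targets. After the present target's move, these numbers therefore differ by at most $d+2$.

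Their sum is $r+z$, where $z$ counts the targets that chose a label of weight zero. The forfeit rule gives $z\le4\log_2\rho+1<\ell-1$. By (a), each number is at least $r/\ell-d-2>5q\Delta$. Moreover,
$$\sum_y(e_y-1)_+=r+z-\ell<r-1\le\sum_ye_y,$$
which is (1) for the $r-1$ followers.

(c) Let $a_0$ and $a_1$ be the labels chosen at $x$ by the targets of depth 0 and 1. Call a move at $x$ since $\pi_0$ *ordinary* if it is neither a target's move nor a prescribed copy. We first check that every ordinary move before $\pi$ takes a least crowded label among all $k$. This is clear for filling moves. Since the sets $G_j$ are disjoint, only response (ii) at depths 0 and 1 needs checking.

- At depth 0, the type starts untouched. After $t$ enforcers have moved, $a_0$ has count at least $1+t-\lceil t/s\rceil$. Every other label has count at most $\lceil t/s\rceil$, which is no larger.
- At $\pi_1$, all labels other than $a_0$ consequently have count $b_1$ or $b_1+1$, where $b_1$ is the smallest count. After $t$ enforcers of depth 1 have moved, $a_1$ has count at least $b_1+1+\lfloor t/q\rfloor$. Some label outside $\{a_0,a_1\}$ has count at most $b_1+1+\lfloor t/(k-2)\rfloor$, which is no larger.

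In both cases, excluding the copied label does not change the minimum count.

Now consider $\sum_{y\notin\{a_0,a_1\}}(\kappa_y-\min_z\kappa_z-1)_+$. This sum starts at zero. Ordinary moves and copies do not increase it, and a target's move increases it by at most one. It is thus at most $d$ at $\pi$, and so
$$\sum_y(b+1+4\Delta-\kappa_y)_+\ge4\Delta(k-2)-d\ge r.$$
This proves $g_x\le b+1+4\Delta$.

An enforcer's height is at least $b+1$ and at least $r/(2k)$. If $r\ge r_1/2$, the remaining bound follows from (6). Otherwise, the number of ordinary moves between $\pi_1$ and $\pi$ is at least
$$r_1-r-r_1/(2q)-d\ge r_1/4.$$
Each of them raises a count to a value at most $b+1$. Hence $k(b+1)\ge r_1/4$, and (6) applies again. ∎

Every history of any depth, and every follower's history in a plan, now has level $v$ at the seed. Let $V(\pi)$ be the sum of the levels over the submarket. Lemmas 1 and 2 give $\theta(\pi)\le V(\pi)$ at all of these histories.

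In every plan, a follower who is not an enforcer earns at least $V$ at its own history, by Helpful claim 1 and Lemma 2. To show that a plan is an SPE outcome, it therefore suffices to check the enforcers.

**Helpful claim 3.** *At every history $\pi$ of depth $d\ge2$,*
$$\theta(\pi)\le V(\pi)-\psi_d(r),\qquad\text{where }\ \psi_d(r)=\frac{2^{-d}A\lceil r/k\rceil}{2\gamma^2}.$$

*Proof.* Depth is bounded, so we use downward induction on $d$. Fix the target's choice $h$.

In a forfeit, the target earns nothing at the seed. Lemmas 1 and 2 give $\theta(\pi,h)\le V(\pi)-v$. This suffices, since $\psi_d(r)\le A/(2\rho^4\gamma)\le v$ by (4).

Otherwise, consider the plan. At each $x\in G_d$, the target falls short of its level by at least
$$\frac1M\Big(\frac1{g_x}-\frac1{g_x+\Delta}\Big)\ge\frac{\Delta}{2M\gamma^2},$$
because $g_x,\Delta\le\gamma$. At every other type, it earns at most its level. Its total is thus at most $V(\pi)-\psi_d(r)$.

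An enforcer can fall short of its level only where it copies. If $g'$ is its height at such a type, the shortfall there is
$$\frac1M\cdot\frac{g_x+\Delta-g'}{g'(g_x+\Delta)}\le\frac{80s^4\Delta}{M\gamma^2},$$
by Helpful claim 2(c) and $g_x\ge g'$. It copies on at most $2^{-d}AM/q$ types. Since $q=640s^4$, its total shortfall is at most $\psi_d(r)/4$.

If the plan is not final, the enforcer's history has depth $d+1$ and $r'\ge r/2$ providers left. Then $\psi_{d+1}(r')\ge\psi_d(r)/4$, so by induction the enforcer earns at least its threat value.

If the plan is final, then $y^*$ ends with exactly one empty seat, by Helpful claim 2(b) and Lemma 2(a). The enforcer's payoff at the seed is
$$\frac{v\,m_{y^*}}{m_{y^*}-1}\ge v+\frac v{R+1}.$$
By (4) and $2^d\ge\rho^4\Delta$, the extra term is at least $\psi_d(r)/4$. The enforcer thus earns at least $V$ at its own history.

In both cases the plan is an SPE outcome. ∎

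It remains to treat the first two depths.

*Depth 1.* Consider an enforcer with $r'\ge r_1/2$ providers left, and put $\Delta'=\lceil r'/k\rceil$. By (6), $\Delta'\ge\gamma/(4s^2)$. Its heights are at least $\Delta'$, so its shortfall from $V$ is at most
$$\frac{A}{q\Delta'}\le\frac{A\Delta'}{8\gamma^2}=\psi_2(r').$$
By Helpful claim 3, every plan of depth 1 is an SPE outcome. Together with (5), this gives
$$\theta(\pi_1)\le v+2qA/r_1\le v+2qsA/r_0$$
at every history $\pi_1$ of depth 1.

*Depth 0.* An enforcer earns at least $v$ at the seed, and at least $A/(s\gamma)$ on the class where it does not copy. By (2), $A/(s\gamma)\ge2qsA/r_0$ for large $L$. So every plan of depth 0 is an SPE outcome. By (5), its target earns at most $v+A/((1-\delta)^3r_0)$. ∎

### Theorem 2 (Lower bound)

Choose $s$ so that $(1-\delta)^{-8}\le1+\varepsilon$. If $n\le L$, use a single flat type with $k$ positive labels and fill it. Shares are equal and $1-W=1-n/k$, so the theorem holds for large $C$. For $n>L$, use the market and path of Section 5.

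*The seeds are light.* We claim that, for $L<r\le n$, the seeds with opening time below $r$ have total weight at most $4\varphi_r/L$.

A seed with opening time $R$ weighs $\varphi_{R+1}/\min\{k,R\}^2$. Those with $R\le k$ contribute at most $\varphi_r\sum_{R>L}R^{-2}\le\varphi_r/L$. For the others, note that $\beta\lceil i/k\rceil\omega_i\ge1/(k(i+1))$. Consecutive seeds therefore satisfy $\varphi_{2^{j-1}}\le e^{-1/(2k)}\varphi_{2^j}$. Summing this geometric series, they contribute at most $\varphi_r(2k+1)/k^2\le3\varphi_r/L$.

This proves the claim. It also shows that all seeds together weigh at most $1$.

*The path is an SPE outcome.* A provider with at most $L$ providers left fills every type, so it earns at least its threat value by Lemmas 1 and 2. For a provider with $r_0>L$ left, split the market into three submarkets.

1. On the plain types that are not young, and on the seeds opened before the current one, the provider fills. It earns at least its threat value there.
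2. The seeds with opening time below $r_0$ are flat and unused. The level of each is at most its total weight divided by $r_0$. Their threat value is thus at most $4A/(Lr_0)\le\delta A/r_0$.
3. On the young types and the current seed, Proposition 4 bounds the threat value by $v+A/((1-\delta)^3r_0)$, where $v$ is the level of the current seed.

By (3), the provider's payoff on the third submarket is at least
$$v+\sum_{R=r_0}^{\min\{n,sr_0\}}\beta\varphi_{R+1}\omega_R\ \ge\ v+\frac{\beta(1-\delta)^2A}{r_0}\ =\ v+\frac A{(1-\delta)^4r_0}.$$
This covers the bounds in items 2 and 3 together, so Lemma 1 applies.

*Welfare.* A plain type with opening time $R$ has $(k-R)_+$ positive labels that nobody predicts. Put $n'=\min\{n,k\}$. The unserved weight is at least
$$\sum_{R=L}^{n'}(\varphi_{R+1}-\varphi_R)(k-R)\ \ge\ k\,\varphi_{n'+1}\Big(1-\frac{L+\beta\sum_{L<R\le n'}R\omega_R}{k}\Big).$$
The fraction on the right is at most $(L+\beta(1+\ln k))/k$, which is at most $\delta$ for large $k$.

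Apply the inequality $1-z\ge e^{-z/(1-\delta)}$, valid for $0\le z\le\delta$, to this factor and to each factor of $\varphi_{n'+1}$. We have $\sum_{R\le n}R\omega_R\le1+\ln n$ and $\sum_{n'<R\le n}\omega_R\le1/k$. The total weight of the market is at most $k+1$. Hence
$$1-W\ge\frac k{k+1}\exp\Big(-\frac{\beta\ln n+2\beta+L}{(1-\delta)k}\Big).$$
Since $k\ge(1-\delta)K$, the coefficient of $\ln n$ is at most $(1+\varepsilon)/K$. This proves the first inequality.

*Shares.* A filled label ends with at most one empty seat, so filling pays each provider at most twice the level. The first provider therefore earns at most $(2\beta+2)/n$. The last provider earns at least $\varphi_{L+1}$ from the plain types with opening time $L$, and
$$\varphi_{L+1}\ge\exp\Big(-\frac\beta{1-\delta}\Big(\frac{1+\ln n}k+\frac1L\Big)\Big).$$
This proves the second inequality. ∎

### Corollary 1 (Worst case)

The upper bounds follow from Theorem 1. The lower bounds in parts 2 and 3 follow from Theorem 2 with $\varepsilon$ arbitrarily small.

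For part 1, let $C$ be the constant of Theorem 2 for $\varepsilon=1$. If $K\ge C$, then $U(n,K)\ge n^{-(2+C/\ln2)/K}$. If $K<C$, Proposition 1 gives $U(n,K)\ge1/(n+1)\ge n^{-2C/K}$. ∎

### Proposition 3 (Removing ties)

For a profile $\mathbf f=(f_1,\dots,f_n)$ of the original market, let $c(\mathbf f)$ be the fraction of indices $i$ with $f_i=\sigma(f_1,\dots,f_{i-1})$. For each $\mathbf f$ and each $I\subseteq[n]$, add a type whose users have label $1$ and weight
$$\eta\big(1+(-1)^{|I|-1}c(\mathbf f)\big)\ge0,$$
where $\eta>0$ is arbitrarily small. At this type, provider $i$'s version of a classifier $h$ predicts $1$ if $i\in I$ and $h=f_i$, and predicts $0$ otherwise.

Suppose $\mathbf h$ is played, and let $J=\{j:h_j=f_j\}$. The correct providers at type $(\mathbf f,I)$ are those in $I\cap J$. The number of profiles $\mathbf f$ with a given $J$ does not depend on $\mathbf h$. So the constant part of the weights adds a constant to each payoff.

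In the signed part, the terms with $J\ne[n]$ cancel in pairs, by toggling in $I$ an index outside $J$. For $\mathbf f=\mathbf h$, provider $i$ receives
$$\eta\,c(\mathbf h)\sum_{I\ni i}\frac{(-1)^{|I|-1}}{|I|}=\eta\,c(\mathbf h)\int_0^1(1-t)^{n-1}\,dt=\frac{\eta\,c(\mathbf h)}n.$$

Now use backward induction. If all followers play $\sigma$, then following $\sigma$ maximizes the mover's original payoff. It also makes $c$ larger by $1/n$ than any other choice does. It is therefore the unique best move at every history. There are finitely many such strict inequalities, so they all persist under sufficiently small changes to the probabilities. ∎
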